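# Undecidability of finite-time identifiability for partially observed diffusions with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that no algorithm can decide whether a partially observed diffusion is identifiable on a finite time interval, even when its initial density is known. The result holds at any fixed rational noise intensity, with additive nondegenerate noise, a scalar parameter, one observed coordinate and an explicit log-concave initial density. The drift is a rational function with linear growth. It has any prescribed finite number of continuous derivatives, and is analytic outside a set which the signal never visits. For deterministic rational systems whose trajectories avoid the poles, the same question is decidable. The proof simulates a register machine by coupled heat equations, and embeds these in a Fokker–Planck equation. We also show that the number of records needed for binary detection in these models has no computable bound.

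**Key words:** Identifiability, partially observed diffusions, undecidability, binary detection.

**2020 subject classifications:** 93E12, 62M05, 60J60, 03D35

## 1 Introduction

The subject of this paper is whether identifiability of a partially observed diffusion can be checked from its coefficients. We prove that in general it cannot.

James and Le Gland [10] showed that, on a fixed time interval, the maximum likelihood estimator is consistent as the noise vanishes, provided the limiting deterministic system is identifiable. Their hypothesis can be tested: for rational systems there are algorithms, see Ljung and Glad [11] and Hong, Ovchinnikov, Pogudin and Yap [9]. At a positive noise level one needs identifiability of the stochastic model itself. Without it, consistency results such as that of Ekren and Nadtochiy [5] locate only an equivalence class of parameters.

For hidden Markov chains with finitely many states, identifiability is decidable, see Zubia and Jansen [15]. For diffusions, Browning et al. [3], [2] have extended the deterministic methods to linear and some nearly linear models, and they point out that no general tool is available.

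We prove that no general decision procedure exists, already for the additive noise, finite horizon and log-concave initial densities of [10]. We allow linear growth where [10] assumes bounded coefficients, and our drift is rational and finitely differentiable. Given a noise level and a recursively enumerable set $\mathcal R$, we construct one drift and a sequence of initial densities $p_n$. If $n\in\mathcal R$, the parameter is identifiable on every time interval. If $n\notin\mathcal R$, the observations carry no information about it.

Polynomial differential equations can simulate Turing machines over unbounded time (Graça, Campagnolo and Buescu [6]), but noise tends to destroy such simulations (Braverman, Grigo and Rojas [1]). Here the computation is carried by the density of the signal, and is complete within any positive time. Counters are stored as angular frequencies, much as integers are stored as exponents in Denef and Lipshitz [4]. Our test for zero was suggested by Nelson's example [13], in which a formal operator identity fails because of one missing point. The passage to additive noise draws on Gyöngy's averaging of diffusion coefficients [7] and on the intertwinings of Rogers and Pitman [14].

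As an application we consider binary detection, and the problem of distinguishing two initial laws which underlies van Handel's notion of observability [8].

## 2 The Statistical Model

Fix $\varepsilon>0$ and let $\Theta=[0,1]$. The signal $X$, with values in $\mathbf R^m$, and the scalar observation $Y$ satisfy

$$
\begin{aligned}
dX_t&=b_\theta(X_t)\,dt+dW_t, & X_0&\sim p(\xi)\,d\xi,\\
dY_t&=h(X_t)\,dt+dV_t, & Y_0&=0 .
\end{aligned}\tag{2.1}
$$

Here $W$ and $V$ are Wiener processes with covariances $\varepsilon I_m$ and $\varepsilon$, and $X_0,W,V$ are independent. The drift is locally Lipschitz with linear growth. Only $\theta\in\Theta$ is unknown. Write $P_\theta^T$ for the law of $Y$ on $[0,T]$.

**Definition 2.1** *The model (2.1) is* identifiable *on $[0,T]$ if $\theta\mapsto P^T_\theta$ is injective. It is* blind *if, for every $T$, the law $P_\theta^T$ does not depend on $\theta$.*

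Each model constructed below is either identifiable on every interval or blind. Our conclusions therefore apply equally to local and to generic identifiability.

A function is called *rational* if it is a quotient of polynomials with coefficients in $\mathbf Q$. A complex-valued function is rational if its real and imaginary parts are. Such functions are described by finitely many integers. We write $\|\cdot\|_1$ for the $L^1$ norm, and $\|\cdot\|_{\rm var}$ for the total variation norm of a signed measure.

## 3 Deterministic Identifiability

For comparison we recall the deterministic situation. Consider

$$
\dot\xi_t=b_\theta(\xi_t),\qquad \xi_0=\bar\xi,\qquad \dot y^\theta_t=h(\xi_t),\qquad y_0^\theta=0. \tag{3.1}
$$

In [10], $\bar\xi$ is the mode of the initial density, and (3.1) is called identifiable on $[0,T]$ if distinct parameters give distinct outputs there. The following fact is classical, compare [9], [11].

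**Proposition 3.1** *Suppose that $b_\theta(\xi)$ and $h(\xi)$ are rational, that $\bar\xi\in\mathbf Q^m$, and that the solutions of (3.1) exist on $[0,T]$ and avoid the zeros of the denominators. Then identifiability of (3.1) on $[0,T]$ is decidable.*

PROOF. Adjoin $\theta$ and the reciprocal of a common denominator to the state. Two copies of the system are then driven by one polynomial vector field $F$, and the difference of the output rates is a polynomial $f$. By analyticity in time, the outputs agree if and only if all the Lie derivatives $F^jf$ vanish at the initial point.

By Hilbert's basis theorem there is a first $j$ for which $F^{j+1}f$ lies in the ideal generated by $f,\dots,F^jf$, and this $j$ can be computed. By Leibniz's rule all later derivatives lie in the same ideal. Identifiability is thus a first order statement about real numbers, which Tarski's algorithm decides. □

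## 4 Undecidability Result

Our main result is the following.

**Theorem 4.1** *Let $\mathcal R\subset\mathbf N$ be recursively enumerable, let $k\ge2$ be an integer, and let $\varepsilon>0$ be rational. There exist a dimension $m$, a drift $b_\theta$ and densities $p_n$, $n\in\mathbf N$, with the following properties, where $h(\xi)=\xi_m$.*

*(i) The drift is a rational function of $(\theta,\xi)$ which extends to a $C^k$ function on $\Theta\times\mathbf R^m$ with linear growth. Its denominator vanishes only on a finite union of subspaces of codimension two, which the signal almost surely never meets.*

*(ii) Up to normalization, $p_n$ is a sum of two products of a rational function and a Gaussian function, given by a formula computable from $n$. The function $-\log p_n$ is $C^2$ and strongly convex, with bounded Hessian.*

*(iii) If $n\in\mathcal R$, the model (2.1) with $p=p_n$ is identifiable on every interval $[0,T]$. In fact $\theta\mapsto\mathbf E_\theta Y_t$ is strictly increasing for all small $t>0$.*

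*(iv) If $n\notin\mathcal R$, this model is blind.*

Choosing a set $\mathcal R$ which is not recursive, we obtain:

**Corollary 4.2** *Fix $T>0$, $k\ge2$ and a rational $\varepsilon>0$. No algorithm decides identifiability on $[0,T]$ for the models (2.1) which satisfy (i) and (ii). This remains so for one fixed dimension, drift and sensor.*

The proof rests on two lemmas about the system

$$
\partial_t\psi=\Delta\psi+C(x)\psi,\qquad x=(\zeta_1,\dots,\zeta_d)\in\mathbf C^d,\quad \psi(t,x)\in\mathbf C^l . \tag{4.1}
$$

The matrix $C$ will be bounded, and solutions are mild solutions in $L^1$.

Let $\Sigma=\{\zeta_1\cdots\zeta_d=0\}$. A function on $\mathbf C^d$ is *admissible* if it is rational, its denominator vanishes only on $\Sigma$, and it extends to a function in $C_b^{k+2}$. A function $\varphi\in L^1(\mathbf C^d)$ has *type* $\omega\in\mathbf Z^d$ if

$$
\varphi(x)=\varphi_0(|\zeta_1|,\dots,|\zeta_d|)\prod_{j}(\zeta_j/|\zeta_j|)^{\omega_j},
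$$

where $\varphi_0\ge0$ is not almost everywhere zero.

Fix a register machine which halts on input $n$ exactly when $n\in\mathcal R$, as in Lemma A.1. Let $\tau(n)$ be its running time.

**Lemma 4.3** *There exist $d$ and $l$ such that, for every $\beta>0$, there is an admissible $l\times l$ matrix $C$ with $\sup_x\|C(x)\|\le\beta$ and the following property. Let $\psi$ solve (4.1) with $\psi(0)=(\varphi,0,\dots,0)$, where $\varphi$ has type $(n,0,\dots,0)$. If $n\notin\mathcal R$, then $\psi_l\equiv0$. If $n\in\mathcal R$, then $\psi_l(t)$ is real, nonnegative and nonzero for every $t>0$, and*

$$
\|\psi_l(t)\|_1\le\|\varphi\|_1\,e^{\beta t}\,\frac{(\beta t)^{\tau(n)}}{\tau(n)!}. \tag{4.2}
$$

The second lemma turns (4.1) into a diffusion. Put $r=2l$ and identify $\mathbf C^l$ with $\mathbf R^r$, with its real scalar product $\psi\cdot v$. The state is

$$
\xi=(x,v,u,z)\in\mathbf C^d\times\mathbf C^l\times\mathbf R\times\mathbf R=\mathbf R^m .
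$$

Let $G(v)$ and $\gamma(z)$ be the standard Gaussian densities on $\mathbf R^r$ and $\mathbf R$.

Given a drift $B_e$ and an integrable signed function $\nu$, let $\mathsf Z_e[\nu]$ be the law of the last coordinate $Z$ of the diffusion with generator $\Delta+B_e\cdot\nabla$, integrated against $\nu$ over the starting point. This is a signed measure on paths, linear in $\nu$. Its restriction to $[0,T]$ is $\mathsf Z_e^T[\nu]$.

**Lemma 4.4** *Let $C$ be admissible, with $\sup_x\|C(x)\|\le\frac13(r+3)^{-2}$. There exist*

- *an even polynomial $q(x,v)$ of degree four in $v$, with admissible coefficients;*
- *drifts $B_e$, indexed by unit vectors $e\in\mathbf C^l$, which are rational in $(e,\xi)$ with denominator vanishing only for $x\in\Sigma$, are $C^k$ with linear growth, and vanish where $v=0$ and $u=z$;*
- *a time $t_0>0$;*

*such that the following holds. For a solution $\psi$ of (4.1) with Gaussian decay at time zero, put*

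$$
\nu[\psi]=q(x,v)\,\big(\psi(0,x)\cdot v\big)\,G(v)\,\gamma(u-z)\,\gamma(z).
$$

*(a) For $\lambda\in\mathbf C$ with $|\lambda|=1$, the map $v\mapsto\lambda v$ preserves $q$ and carries $B_e$ to $B_{\lambda e}$.*

*(b) For every $T$,*

$$
\|\mathsf Z^T_e[\nu[\psi]]\|_{\rm var}\le\int_0^T\exp(-t/2)\,\|e\cdot\psi(t)\|_1\,dt .
$$

*(c) If $e\cdot\psi(t)$ is nonnegative and nonzero for all $t>0$, then $\int Z_t\,d\mathsf Z_e[\nu[\psi]]>0$ for $0<t<t_0$.*

We deduce the theorem now. The lemmas are proved in Sections 5 and 6.

PROOF OF THEOREM 4.1. Take $C$ from Lemma 4.3 with $\beta=\frac13(r+3)^{-2}$, and apply Lemma 4.4. Let $\mathbf e=(0,\dots,0,1)\in\mathbf C^l$, and define

$$
b_\theta=\frac\varepsilon2\,B_{\lambda_\theta\mathbf e},\qquad \lambda_\theta=\frac{2\theta+i(1-\theta^2)}{1+\theta^2}.
$$

The signal is then the diffusion of Lemma 4.4, run at speed $\varepsilon/2$. On bounded intervals its law is absolutely continuous with respect to that of a Wiener process with the same initial density. Hence no $\zeta_j$ ever vanishes, and (i) follows.

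Let $x_*=(1,\dots,1)\in\mathbf C^d$, and let $\psi^n$ solve (4.1) with initial value $(\varphi_n,0,\dots,0)$, where

$$
\varphi_n(x)=\frac{\zeta_1^n}{n!}\,(|\zeta_1|^2-1)^2\,e^{-|x|^2}.
$$

This function has type $(n,0,\dots,0)$. For a large integer $\Lambda$ put

$$
\bar p=(\Lambda+|v|^2)^3\,e^{-|x-x_*|^2/2}\,G(v)\,\gamma(u-z)\,\gamma(z),\qquad p_n=c_0\,(\bar p+\nu[\psi^n]),
$$

where $c_0^{-1}=\int\bar p$. Since $\nu[\psi^n]$ is odd in $v$, we have $\int p_n=1$.

The functions $\varphi_n(x)e^{|x-x_*|^2/2}$ are bounded in $C_b^2$ uniformly in $n$, because $|\zeta|^j/j!\le e^{|\zeta|}$ for all $j$. Moreover $q\,v$ has degree five in $v$. Therefore $\nu[\psi^n]/\bar p\to0$ in $C_b^2$ as $\Lambda\to\infty$, uniformly in $n$. The Hessian of $\log(\Lambda+|v|^2)$ also tends uniformly to zero. So for one large $\Lambda$ and all $n$, the function $p_n$ is positive and the Hessian of $-\log p_n$ is uniformly close to a constant positive definite matrix. This proves (ii).

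By (a), the measure $\mathsf Z_{\lambda\mathbf e}[\bar p]$ does not depend on $\lambda$, and

$$
\mathsf Z_{\lambda\mathbf e}[\nu[\psi^n]]=\mathsf Z_{\mathbf e}[\nu[\bar\lambda\psi^n]]
=(\operatorname{Re}\lambda)\,\mathsf Z_{\mathbf e}[\nu[\psi^n]]-(\operatorname{Im}\lambda)\,\mathsf Z_{\mathbf e}[\nu[i\psi^n]] .
$$

Since $\psi^n_l$ is real, $\mathbf e\cdot i\psi^n=0$, and the last term vanishes by (b). Up to the change of speed, the law of $h(X)$ is therefore

$$
c_0\,\mathsf Z_{\mathbf e}[\bar p]+c_0\,\frac{2\theta}{1+\theta^2}\,\mathsf Z_{\mathbf e}[\nu[\psi^n]] . \tag{4.3}
$$

If $n\notin\mathcal R$, the second term is zero by Lemma 4.3 and (b), which gives (iv).

If $n\in\mathcal R$, then (c) shows that $\mathbf E_\theta h(X_t)$ is strictly increasing in $\theta\in[0,1]$ for $0<t<2t_0/\varepsilon$. Integration in time gives (iii). □

**Remark 4.5** The mode of $p_n$ is $(x_*,0,0,0)$, since $\varphi_n(x_*)=0$. This point is an equilibrium of every $b_\theta$, and $x_*\notin\Sigma$. So the associated system (3.1) is covered by Proposition 3.1, and it is never identifiable. The undecidable question is whether the noise reveals a parameter which the deterministic system hides.

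## 5 Coupled Heat Equations

This section proves Lemma 4.3. Let $H_t$ be convolution with $g_t(x)=(4\pi t)^{-d}e^{-|x|^2/4t}$. Set

$$
N=k+5,\qquad w(x)=(1+|x|^2)^{-N}.
$$

The type of a function will hold the values of $d\ge2$ counters. Multiplication by $w\zeta_j$ adds one to $\omega_j$, and multiplication by $w\bar\zeta_j$ subtracts one. To test whether $\omega_j=0$ we use, for $s,t>0$, the operator

$$
\Pi^j_{t,s}\varphi(x)=\pi\,(st)^N\,w(x)\int_{\{\zeta'_j=0\}}g_t(x-x')\,w(x')\,H_s(w\varphi)(x')\,dx' ,
$$

where $dx'$ is Lebesgue measure on the subspace.

**Lemma 5.1** *If $\varphi$ has type $\omega$, then so has $H_t\varphi$. The function $\Pi^j_{t,s}\varphi$ has type $\omega$ if $\omega_j=0$, and vanishes otherwise.*

PROOF. In the $j$th plane, $H_t$ preserves the angular frequency $\omega_j$. It acts on the radial part through the kernel

$$
\frac1{2t}\exp\Big(-\frac{a^2+a'^2}{4t}\Big)\,I_{|\omega_j|}\Big(\frac{aa'}{2t}\Big)\,a'\,da' .
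$$

The Bessel functions $I_{|\omega_j|}$ are positive on $(0,\infty)$, which gives the first claim. At zero they equal $1$ if $\omega_j=0$, and $0$ otherwise.

So the restriction of $wH_s(w\varphi)$ to $\{\zeta_j=0\}$ vanishes if $\omega_j\ne0$. If $\omega_j=0$, it has type $(\omega_i)_{i\ne j}$ in the remaining variables. The integral applies the heat semigroup in those variables and multiplies by a centred Gaussian function of $\zeta_j$. □

Although $\Pi^j_{t,s}$ involves restriction to a subspace, it can be built from admissible multiplications and heat flow alone.

**Lemma 5.2** *There are finitely many admissible functions $a_\alpha,a'_\alpha,a''_\alpha$ and integers $i_\alpha,i'_\alpha\ge0$ such that, for all $s,t>0$,*

$$
\Pi^j_{t,s}=\sum_\alpha a_\alpha\,\frac{t^{i_\alpha}}{i_\alpha!}H_t\;a'_\alpha\,\frac{s^{i'_\alpha}}{i'_\alpha!}H_s\;a''_\alpha . \tag{5.1}
$$

PROOF. Write $\zeta=\zeta_j$ and $\partial=\partial/\partial\zeta$, and let

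$$
f(\zeta)=\zeta^{N-1}/\bar\zeta=\zeta^N/|\zeta|^2 .
$$

This function is rational and homogeneous of degree $N-2$, so it is of class $C^{N-3}=C^{k+2}$. In the sense of distributions, $\partial^{N-1}f=(N-1)!/\bar\zeta$ and $\partial(1/\bar\zeta)=\pi\delta_0$. Hence every Schwartz function $F$ on $\mathbf C^d$ satisfies

$$
\pi\int_{\{\zeta'=0\}}F(x')\,dx'=\frac{(-1)^N}{(N-1)!}\int_{\mathbf C^d}f(\zeta')\,\partial^NF(x')\,dx' . \tag{5.2}
$$

Take $F(x')=g_t(x-x')\,w(x')\,g_s(x'-x'')$. Because $\partial\bar\zeta=0$,

$$
\partial^NF(x')=g_t(x-x')\,g_s(x'-x'')\sum_{i=0}^N\binom Ni\Big(\frac{\bar\zeta-\bar\zeta'}{4t}+\frac{\bar\zeta''-\bar\zeta'}{4s}\Big)^i\,\partial^{N-i}w(x') .
$$

Multiply (5.2) by $(st)^Nw(x)w(x'')$. The left side becomes the kernel of $\Pi^j_{t,s}$. On expanding the right side we obtain a finite sum of the form (5.1), with nonnegative powers of $s$ and $t$. The multipliers are rational multiples of

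$$
\bar\zeta^{\,i}\,w\qquad\text{and}\qquad f\,\bar\zeta^{\,i}\,\partial^{i'}w,\qquad 0\le i,i'\le N .
$$

These are admissible, since $w$ and its derivatives are $O(|x|^{-2N})$. □

PROOF OF LEMMA 4.3. Take the automaton of Lemma A.1. Give $\psi$ one component for each vertex, with the initial vertex numbered $1$ and the final vertex numbered $l$. Each edge $\mathsf a\to\mathsf b$ contributes to $C$ as follows.

- If its label is $\mathrm{inc}_j$ or $\mathrm{dec}_j$, add $w\zeta_j$ or $w\bar\zeta_j$ respectively to $C_{\mathsf{ba}}$.
- If its label is $\mathrm{zero}_j$, then for each term $\alpha$ of (5.1) join $\mathsf a$ to $\mathsf b$ by a directed chain of $i_\alpha+i'_\alpha+2$ new components. The successive entries of $C$ along the chain are $a''_\alpha$, then $i'_\alpha$ ones, then $a'_\alpha$, then $i_\alpha$ ones, then $a_\alpha$.

The new components start from zero. By Duhamel's formula and (5.1), the chains of one test edge together feed into the equation for $\psi_{\mathsf b}$, at time $t'$, the source

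$$
\iint_{s,t>0,\ s+t<t'}\Pi^j_{t,s}\,\psi_{\mathsf a}(t'-s-t)\,ds\,dt .
$$

Now expand $\psi$ in powers of $C$. The series converges absolutely in $L^1$, and its terms are indexed by paths in the graph of $C$. Group the terms of $\psi_l$ according to the path of the automaton which they follow.

By Lemma 5.1 and induction on the length, a path which fails a zero test contributes nothing. A valid path contributes, at each $t>0$, a function whose type is the final value of the counters. By Lemma A.1, valid paths to the final vertex exist exactly when $n\in\mathcal R$, and they end with all counters zero. So $\psi_l\equiv0$ if $n\notin\mathcal R$, and $\psi_l(t)$ has type $0$ if $n\in\mathcal R$.

Replacing $C(x)$ by $\delta^2C(\delta x)$, with $\delta>0$ small and rational, rescales the solutions parabolically. This preserves the above properties and gives $\sup\|C\|\le\beta$. The term of order $i$ in the series then has norm at most $\|\varphi\|_1(\beta t)^i/i!$. Only the orders $i\ge\tau(n)$ contribute to $\psi_l$, and (4.2) follows. □

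## 6 Realization with Additive Noise

This section proves Lemma 4.4. We first construct a diffusion in $(x,v)$ whose Fokker–Planck operator acts as in (4.1) on functions of the form $\rho(x,v)\,\psi(x)\cdot v$.

Regard $C$ as a real $r\times r$ matrix, and put

$$
\kappa=\frac{2(r-1)}{(r+3)^2},\qquad K=\kappa I+C,\qquad M=K-I,\qquad \sigma=\frac{\operatorname{tr}K}{r-1},
$$

$$
Q=\tfrac12\big(\sigma|v|^2-v\cdot Kv\big),\qquad q=1+(|v|^2-r-3)\,Q,\qquad \rho=qG .
$$

The form $Q$ differs from $|v|^2/(r+3)^2$ by at most $\frac32\|C\|\,|v|^2$. Thus

$$
\tfrac12|v|^2\le(r+3)^2Q\le\tfrac32|v|^2 .
$$

It follows that $q\ge\frac12$, and that $q\ge c(1+|v|^4)$ for some $c>0$.

**Lemma 6.1** *There is a rational drift $B^0(x,v)$, of class $C^k$ and with linear growth, such that $L_0=\Delta+B^0\cdot\nabla$ satisfies*

$$
L_0^*\big(\rho\;\psi(x)\cdot v\big)=\rho\;(\Delta\psi+M\psi)\cdot v\qquad\text{for every }\psi. \tag{6.1}
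$$

PROOF. Introduce the operators

$$
\mathcal E=v\cdot\nabla_v+r+1,\qquad \mathcal AF=\operatorname{div}_v(F\,M^*v)-\Delta_xF-\Delta_vF .
$$

We look for a bounded function $U$ such that

$$
\mathcal A\rho=\mathcal E(U\rho). \tag{6.2}
$$

Since $\Delta_vQ=\sigma$ and $v\cdot Kv=\sigma|v|^2-2Q$, we have

$$
\begin{aligned}
\mathcal EG&=(r+1-|v|^2)\,G, &\quad \mathcal AG&=\big((r-1)\sigma-\sigma|v|^2+2Q\big)G,\\
\mathcal E(QG)&=(r+3-|v|^2)\,QG, &\quad \Delta_v(QG)&=\big(\sigma+(|v|^2-r-4)Q\big)G .
\end{aligned}
$$

Consequently

$$
\rho=G-\mathcal E(QG),\qquad \mathcal AG+2\Delta_v(QG)=\mathcal E\big((\sigma-2Q)G\big).
$$

The first two terms of $\mathcal A$ commute with $\mathcal E$, while $\Delta_v\mathcal E=(\mathcal E+2)\Delta_v$. So $\mathcal A\mathcal E=\mathcal E\mathcal A-2\Delta_v$, and

$$
\mathcal A\rho=\mathcal AG+2\Delta_v(QG)-\mathcal E\mathcal A(QG).
$$

Therefore (6.2) holds with

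$$
U=\frac{(\sigma-2Q)\,G-\mathcal A(QG)}{qG}.
$$

The numerator is $G$ times a polynomial of degree at most four in $v$, whose coefficients are rational and belong to $C_b^k$. Hence $U$ is rational, bounded and $C^k$.

Define

$$
B^0=2\nabla\log\rho-\big(0,\;M^*v-Uv\big).
$$

This drift has the stated regularity and growth. By (6.2),

$$
L_0^*\rho=\mathcal A\rho-\operatorname{div}_v(U\rho\,v)=U\rho .
$$

The product rule now gives, for any $F$,

$$
L_0^*(\rho F)=\rho\,\big[\Delta F+(M^*v-Uv)\cdot\nabla_vF+UF\big].
$$

When $F=\psi(x)\cdot v$ the two terms containing $U$ cancel, which proves (6.1). □

PROOF OF LEMMA 4.4. Define $B_e$ through the generator

$$
L=\Delta+B_e\cdot\nabla=L_0+\big[\partial_u^2+\partial_z^2+2(u-z)\partial_z\big]+\frac1q\big[(e\cdot v)\,\partial_u-(u-z)\,e\cdot\nabla_v\big]. \tag{6.3}
$$

The properties listed for $B_e$ can be read from this formula and the definition of $B^0$. Since $C$ is complex linear, $Q$, $q$ and $U$ are invariant under $v\mapsto\lambda v$, and $M^*$ commutes with this map. This gives (a).

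Let $\chi(t)=\exp((\kappa-1)t)\,\psi(t)$, so that $\partial_t\chi=\Delta\chi+M\chi$. Put $a(t)=\|e\cdot\chi(t)\|_1$. For $\phi\in L^1(\mathbf R)$ write

$$
\Phi_t[\phi]=\rho(x,v)\,\big(\chi(t,x)\cdot v\big)\,\gamma(u-z)\,\phi(z).
$$

Then $\Phi_0[\gamma]=\nu[\psi]$. Also $\int\Phi_t[\phi]=0$, because $\Phi_t[\phi]$ is odd in $v$.

Direct differentiation shows that the adjoint of the first bracket in (6.3) maps $\gamma(u-z)\phi(z)$ to $\gamma(u-z)\phi''(z)$. It also shows that the last vector field in (6.3) is divergence free with respect to $\rho\,\gamma(u-z)$. Together with (6.1) this gives, whenever $\partial_t\phi_t=\phi_t''$,

$$
(\partial_t-L^*)\,\Phi_t[\phi_t]=-(e\cdot\chi)\,G(v)\,(u-z)\,\gamma(u-z)\,\phi_t(z).
$$

The right side has $L^1$ norm at most $a(t)\|\phi_t\|_1$. Let $S_t$ be the semigroup which propagates densities under $L$. By Lemma A.2, for $s\le t$,

$$
\big\|S_{t-s}\Phi_s[\phi_s]-\Phi_t[\phi_t]\big\|_1\le\|\phi_s\|_1\int_s^ta(t')\,dt' . \tag{6.4}
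$$

*Proof of (b).* Fix finitely many times in $[0,T]$ and a finite Borel partition of $\mathbf R$. A *history* $\mathsf h$ up to time $t$ specifies the cell containing $Z$ at each of the chosen times up to $t$.

Let $\mu^{\mathsf h}_t$ be the signed density of the state at time $t$ on the event $\mathsf h$, starting from $\nu[\psi]$. Let $\phi^{\mathsf h}_t$ be the corresponding density for a Wiener process on $\mathbf R$ with generator $\partial_z^2$, starting from $\gamma$. Then $\sum_{\mathsf h}\|\phi_t^{\mathsf h}\|_1=1$. Consider

$$
D(t)=\sum_{\mathsf h}\big\|\mu^{\mathsf h}_t-\Phi_t[\phi^{\mathsf h}_t]\big\|_1 .
$$

Initially $D=0$. At each chosen time, both functions in each difference are multiplied by the indicators of the cells, which leaves $D$ unchanged. On an interval $[s,t]$ between chosen times, $D$ increases by at most $\int_s^ta$, by (6.4) and because $S_t$ is a contraction. Since each $\Phi_T[\phi^{\mathsf h}_T]$ has integral zero,

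$$
\sum_{\mathsf h}\Big|\int\mu^{\mathsf h}_T\Big|\le D(T)\le\int_0^Ta(t)\,dt .
$$

The supremum of the left side over all times and partitions is $\|\mathsf Z_e^T[\nu[\psi]]\|_{\rm var}$. As $\kappa\le\frac12$, we obtain (b).

*Proof of (c).* Let $\mu_t=S_t\nu[\psi]$, and let $\bar u(t)$ and $\bar z(t)$ be the integrals of $u$ and $z$ against $\mu_t$. Both vanish at $t=0$, by oddness in $v$. By (6.3) and Itô's formula,

$$
\bar u'(t)=\int\frac{e\cdot v}{q}\,\mu_t,\qquad \bar z'=2(\bar u-\bar z).
$$

Since $e\cdot\chi\ge0$,

$$
\int\frac{e\cdot v}{q}\,\Phi_t[\phi]=\iint(e\cdot v)(\chi\cdot v)\,G\,dv\,dx=a(t)
$$

for every probability density $\phi$. Put $1/t_0=\sup|v|/q$, which is finite. By (6.4), $\bar u'(t)\ge a(t)-t_0^{-1}\int_0^ta$. Hence

$$
\bar u(t)\ge\Big(1-\frac t{t_0}\Big)\int_0^ta(s)\,ds>0,\qquad 0<t<t_0 .
$$

It follows that $\bar z(t)=2\int_0^t\exp(2s-2t)\,\bar u(s)\,ds>0$ on the same interval. □

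## 7 Binary Detection

Take the model of Theorem 4.1 for a set $\mathcal R$ which is not recursive, and fix $T>0$. We wish to choose between $\theta=0$ and $\theta=1$ from independent records of $Y$ on $[0,T]$, each started from $p_n$. Let $J(n)$ be the least number of records for which some test has error probabilities summing to at most $\frac12$.

**Theorem 7.1** *The number $J(n)$ is finite if and only if $n\in\mathcal R$. No computable function on $\mathbf N$ bounds $J$ on $\mathcal R$.*

PROOF. The first claim follows from Theorem 4.1 (iii), (iv) and the law of large numbers.

Let $n\in\mathcal R$. The norms $\|\varphi_n\|_1$ are bounded, and $\beta\le\frac12$. So (4.2), (4.3) and Lemma 4.4 (b) give

$$
\|P_1^T-P_0^T\|_{\rm var}\le c\,\frac{(\varepsilon T/2)^{\tau(n)+1}}{(\tau(n)+1)!},
$$

with $c$ independent of $n$. With $J$ records, the error probabilities of any test sum to at least $1-\frac12J\|P_1^T-P_0^T\|_{\rm var}$. Therefore

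$$
J(n)\ge\frac{(\tau(n)+1)!}{c\,(\varepsilon T/2)^{\tau(n)+1}} .
$$

A computable bound on $J$ would give a computable bound on $\tau$, and $\mathcal R$ would be recursive. □

The same obstruction arises when the dynamics are known and the two hypotheses concern the initial law, as in [8].

**Theorem 7.2** *For the fixed drift $b_1$ and the fixed sensor $h$, no algorithm decides, given $n$, whether the initial densities $p_n$ and $c_0\bar p$ produce the same law of $Y$ on $[0,T]$.*

PROOF. By (4.3), these two laws are $P_1^T$ and $P_0^T$. They coincide exactly when $n\notin\mathcal R$. □

**Remark 7.3** If the noise is allowed to be state dependent and degenerate, the coefficients can be made polynomial in the state. Adjoin the reciprocal of the denominator of the drift as a new coordinate, and apply Itô's formula. The enlarged system does not explode, by Theorem 4.1 (i). Its initial law is an explicit image of $p_n$, and $Y$ is unchanged.

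**Remark 7.4** Our proof uses the failure of analyticity on $\Sigma$ in (5.2), and the linear growth of the drift in Lemma 6.1. It also needs an initial density, and the drift is scaled to the given $\varepsilon$. We have not settled the problem with additive noise for bounded drifts, for rational drifts whose denominators never vanish, or for a deterministic initial state.

## A Appendix

We collect here two standard facts, in the form in which they were used.

A *register machine* has finitely many registers with values in $\mathbf N$. Each instruction either adds one to a register, or branches on whether a register is zero and subtracts one if it is not. For every recursively enumerable $\mathcal R$, some such machine halts from $(n,0,\dots,0)$ exactly when $n\in\mathcal R$, see Minsky [12]. We may assume that it executes at least one instruction and empties its registers before halting.

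An *automaton* is a finite directed graph with distinct initial and final vertices, whose edges are labelled $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$, with $1\le j\le d$. The first two labels change the $j$th of $d$ counters by $\pm1$, and counters may become negative. A path is *valid* if counter $j$ is zero whenever an edge $\mathrm{zero}_j$ is used.

**Lemma A.1** *There is an automaton with $d\ge2$ which has a valid path from the initial to the final vertex, starting with counters $(n,0,\dots,0)$, if and only if $n\in\mathcal R$. Every such path ends with all counters zero and has at least $\tau(n)$ edges.*

PROOF. Use one counter for each register, and an extra counter numbered $d$. An addition becomes an edge $\mathrm{inc}_j$. The zero branch of a test becomes an edge $\mathrm{zero}_j$.

The other branch becomes an edge $\mathrm{dec}_j$, followed by a check on new vertices. The check consists of a cycle $(\mathrm{dec}_j,\mathrm{inc}_d)$, an edge $\mathrm{zero}_j$, a cycle $(\mathrm{inc}_j,\mathrm{dec}_d)$ and an edge $\mathrm{zero}_d$. Each cycle may be traversed any number of times, including none. When counter $d$ starts at zero, the check can be passed exactly if counter $j$ is nonnegative, and it then restores both counters.

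Valid paths to the final vertex therefore correspond to halting runs of the machine. □

Now let $L=\Delta+B\cdot\nabla$ on $\mathbf R^m$, where $B$ is $C^2$ with linear growth, and let $S_t$ propagate densities under $L$. By Girsanov's theorem, $S_t$ preserves $L^1$, and $S_tf$ differs from the heat flow of $f$ by $o(1)$ in $L^1$ as $t\downarrow0$. So $S_t$ is a strongly continuous contraction semigroup on $L^1$.

**Lemma A.2** *Let $f\in C([0,T];L^1)$ and $F\in L^1([0,T]\times\mathbf R^m)$ satisfy $\partial_tf=L^*f+F$ in the sense of distributions. Then*

$$
f_t=S_tf_0+\int_0^tS_{t-s}F_s\,ds .
$$

PROOF. By Itô's formula the right side solves the same equation. So the difference $g$ of the two sides belongs to $C([0,T];L^1)$, vanishes at time zero, and satisfies $\partial_tg=L^*g$. By interior parabolic regularity $g$ is a classical solution for $t>0$, and Kato's inequality gives $\partial_t|g|\le L^*|g|$ in the sense of distributions.

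Let $\eta\ge0$ be smooth, compactly supported and equal to one on the unit ball, and put $\eta_R=\eta(\cdot/R)$ for $R\ge1$. By linear growth, $|L\eta_R|\le c\,\mathbf 1_{\{|\xi|\ge R\}}$ with $c$ independent of $R$. Hence

$$
\int|g_t|\,\eta_R\le c\int_0^t\int_{|\xi|\ge R}|g_s|\,d\xi\,ds .
$$

Letting $R\to\infty$ gives $g=0$. □
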